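# Density-Difference Estimation without Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares density-difference (LSDD) estimator of Sugiyama et al. (2012) places a Gaussian kernel at every sample and fits the coefficients with a ridge penalty. We ask what happens when the penalty is removed. There are then as many free parameters as samples, so one would expect overfitting. We show that the estimator instead has the asymptotic error of an ideal low-pass filter with an explicit cut-off. For bounded densities with bounded support in $\mathbb R^d$, it is consistent if and only if the kernel width satisfies $n^{-1/(2d)}\ll\sigma\ll n^{1/(2d)}$, which includes every fixed width. We find the exact constant in its error and show that tuning $\sigma$ alone gives the minimax rate for every Besov smoothness. We also derive the limit law of the associated $L^2$-distance estimator.

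**Keywords:** density difference, ridgeless estimation, Gaussian kernel, Hermite functions, $L^2$-distance.

## 1 Introduction

A kernel model with one free coefficient per sample can follow the noise in the data, and it is therefore almost always fitted with a penalty.

In regression, the need for the penalty is well documented. Ridgeless kernel regression in fixed dimension is inconsistent for the Laplace kernel at every bandwidth (Rakhlin & Zhai, 2019), and Beaglehole et al. (2023) prove inconsistency for other translation-invariant kernels. Medvedev et al. (2024) reach the same conclusion for the Gaussian kernel under a universality ansatz. Consistency can be restored by adding a narrow spike to the kernel (Haas et al., 2023).

The *least-squares density-difference* (LSDD) method of Sugiyama et al. (2012) uses such a model to estimate the difference of two densities. Their non-parametric error bound concerns a variant penalized by an RKHS norm. However, their $L^2$-distance estimator and its bias correction are both derived from the *unpenalized* solution. To our knowledge, the behavior of that solution with kernels at all samples has not been studied.

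In this paper, we show that unpenalized LSDD with the ordinary Gaussian kernel is consistent in every fixed dimension. We determine exactly which kernel widths give consistency and find the error to first order. The estimator attains the minimax rate without the arbitrarily small polynomial loss in the bound of Sugiyama et al. Unlike them, we restrict the tails of the densities.

We also apply the analysis to $L^2$-distance estimation. At fixed width, the unpenalized estimator has a bias of order $n^{-1/2}$ whose constant does not depend on the densities, and the trace correction of Sugiyama et al. removes it.

These results rest on a description of the span of $N$ Gaussians with random centers. Two earlier lines of work are closest to it. In the *flat limit*, where $N$ is fixed and the width tends to infinity, this span reduces to a polynomial space (Driscoll & Fornberg, 2002; Schaback, 2005; Barthelmé & Usevich, 2021). We use the same type of expansion, but with $N\to\infty$ and a width that may tend to zero. In one dimension, the Bernstein inequality of Erdélyi (2006) shows that sums of $N$ unit-width Gaussians with arbitrary centers have effective frequency $O(\sqrt N)$. For random centers, we obtain matching upper and lower bounds, with the sharp constant, in every dimension.

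Section 2 analyzes the density-difference estimator and Section 3 treats the $L^2$-distance. Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2 Ridgeless Density-Difference Estimation

In this section, we write the unpenalized estimator as a projection and determine its error.

### 2.1 Problem Formulation

We observe independent samples $x_1,\dots,x_n\sim p$ and $x'_1,\dots,x'_n\sim p'$ in $\mathbb R^d$, and we wish to estimate $f:=p-p'$.

**Assumption 1.** The densities $p$ and $p'$ are bounded by $M$ and vanish outside $[-R,R]^d$.

Neither density needs to be smooth or bounded below.

Let $P_n,P'_n$ be the empirical measures and $Q_n:=P_n-P'_n$. Let $z_1,\dots,z_N$ be the pooled sample, so that $N=2n$. For a deterministic width $\sigma=\sigma_n$, put

$$\psi_\ell(x):=e^{-|x-z_\ell|^2/(2\sigma^2)},\qquad H:=\int\psi\psi^\top dx,\qquad \hat h:=\int\psi\,dQ_n .$$

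The LSDD estimator is $\hat h^\top(H+\lambda I)^{-1}\psi$. The centers are almost surely distinct, so $H$ is invertible. We study the case $\lambda=0$:

$$\hat f:=\hat h^\top H^{-1}\psi .$$

We write $\|\cdot\|$ for the $L^2(\mathbb R^d)$-norm. For a finite signed measure $\nu$, we write $\|\nu\|_1$ for its total variation and $\langle g,\nu\rangle:=\int g\,d\nu$. Integrable functions are identified with measures.

Let $V$ be the span of the $\psi_\ell$. Let $\Pi\nu$ be the element of $V$ such that $\langle g,\Pi\nu\rangle=\langle g,\nu\rangle$ for all $g\in V$. Then $\hat f=\Pi Q_n$, and by orthogonality

$$\|\hat f-f\|^2=\|\Pi(Q_n-f)\|^2+\|f\|^2-\|\Pi f\|^2. \tag{1}$$

### 2.2 The Gaussian Model as a Low-Pass Filter

Let $F_w\nu$ be the function whose Fourier transform equals that of $\nu$ on $\{|\xi|\le w\}$ and vanishes elsewhere, where $\xi$ is angular frequency. Applied to an empirical measure, $F_w$ gives the Fourier integral estimator (Davis, 1977). For every $x$,

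$$\|F_w\delta_x\|^2=\kappa(w):=\frac{w^d}{(4\pi)^{d/2}\,\Gamma(1+d/2)} .$$

Define

$$D:=(d!\,N)^{1/d},\qquad W:=\frac{\sqrt{2D}}{\sigma},\qquad \rho:=\frac{\sigma\sqrt D}{R}.$$

**Proposition 1.** *For $\varepsilon,\eta\in(0,\frac12]$ there are constants $C,c,N_0>0$, depending only on $d,\varepsilon,\eta$, with the following property. Let $z_1,\dots,z_N$ be independent points of $[-R,R]^d$ with densities at most $B(2R)^{-d}$. Suppose that $N\ge N_0$ and $\rho\ge(2B)^C$, and put $\Delta:=\sigma^{-d/2}e^{-cD}$. Then, with probability at least $1-\eta$:*

*(a) $\|\Pi\nu\|\le\|F_{(1+\varepsilon)W}\nu\|+\Delta\|\nu\|_1$ for all finite signed measures $\nu$;*

*(b) $\|\Pi\nu\|\ge\|F_{(1-\varepsilon)W}\nu\|-\Delta\|\nu\|_1$ for all such $\nu$ supported in $[-R,R]^d$;*

*(c) $\|\Pi(\delta_0-\delta_y)\|^2\ge\kappa(W/2)/4$ for all $|y|\ge2\sigma$.*

The bounds hold for all $\nu$ simultaneously, so they apply to $Q_n$ even though $V$ depends on the same data.

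The reason for the result is that $V$ is close to the span of the Hermite functions of degree at most $D$. These occupy frequencies up to $W$ and positions up to $\sigma\sqrt{2D}$ (cf. Daubechies, 1988). When $\rho$ is large, this region is much wider than the support of the data. Almost all of the $N$ degrees of freedom are then spent where there are no samples to overfit.

### 2.3 Theoretical Analysis

#### 2.3.1 Exact Error

Let $T(w):=\|f-F_wf\|^2$ be the energy of $f$ above frequency $w$, and put

$$v_n:=\frac{2\kappa(W)}{n}=\frac{c_d}{\sigma^d\sqrt n},\qquad c_d:=\frac{\sqrt{8\,d!}}{(2\pi)^{d/2}\,\Gamma(1+d/2)} .$$

For example, $c_1=4/\pi$ and $c_2=2/\pi$. Consider the condition

$$\sigma\, n^{1/(2d)}\to\infty\qquad\text{and}\qquad \sigma\, n^{-1/(2d)}\to0. \tag{2}$$

**Theorem 1.** *Under Assumption 1 and (2), for every $\varepsilon\in(0,1)$, with probability tending to one,*

$$(1-\varepsilon)\{v_n+T((1+\varepsilon)W)\}\le\|\hat f-f\|^2\le(1+\varepsilon)\{v_n+T((1-\varepsilon)W)\}.$$

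#### 2.3.2 Consistency

Condition (2) cannot be weakened at either end.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(i) Under (2), $\|\hat f-f\|\to0$ in probability.*

*(ii) This convergence fails if $\liminf\sigma n^{1/(2d)}<\infty$ and $\int\min(p,p')>0$.*

*(iii) It also fails if $\limsup\sigma n^{-1/(2d)}>0$ and $f\ne0$.*

Thus (2) is necessary and sufficient for each individual pair of distinct, overlapping densities.

#### 2.3.3 Optimal Convergence Rate

For $\alpha,\Lambda>0$, let $\mathcal C_\alpha$ be the set of pairs satisfying Assumption 1 and

$$T(w)\le\Lambda w^{-2\alpha}\quad\text{for all }w\ge1 .$$

This is the Fourier form of the Besov condition $f\in B^\alpha_{2,\infty}$ used by Sugiyama et al. When $M>(2R)^{-d}$, the standard lower bound for density estimation shows that no estimator improves on the rate $n^{-2\alpha/(2\alpha+d)}$, even if $p'$ is known (see Tsybakov, 2009, Chapter 2, for the method).

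**Theorem 3.** *Let $\sigma\asymp n^{\frac1{2d}-\frac1{2\alpha+d}}$. For every $\eta>0$ there is a constant $K$ such that, for all large $n$,*

$$\sup_{(p,p')\in\mathcal C_\alpha}\Pr\Big[\|\hat f-f\|^2>Kn^{-\frac{2\alpha}{2\alpha+d}}\Big]\le\eta .$$

For $\alpha>d/2$, this width *increases* with the sample size.

### 2.4 Model Selection by Hold-Out Validation

The smoothness need not be known. Fit $\hat f$ on the first half of each sample for every $\sigma=2^j$, $j\in\mathbb Z$, in $[n^{-1/(2d)},n^{1/(2d)}]$. Let $Q'$ be the difference of the empirical measures of the second halves. Select the candidate $g$ minimizing $\|g\|^2-2\langle g,Q'\rangle$, which is the hold-out criterion of Sugiyama et al.

**Corollary 1.** *The selected estimator satisfies the conclusion of Theorem 3 for every $\alpha>0$.*

## 3 $L^2$-Distance Estimation by Ridgeless LSDD

In this section, we estimate $\|f\|^2$. At $\lambda=0$, the basic estimators of Sugiyama et al. all reduce to

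$$\hat L^2:=\hat h^\top H^{-1}\hat h=\|\hat f\|^2 .$$

Their bias-corrected estimator becomes

$$\tilde L^2:=\hat L^2-\tfrac1n\operatorname{tr}\big(H^{-1}(\hat V_p+\hat V_{p'})\big),$$

where $\hat V_p$ and $\hat V_{p'}$ are the empirical covariance matrices of $\psi$ in the two samples. Their derivation treats the basis as fixed, in which case the bias is $O(1/n)$. With kernels at all samples the bias is much larger, but the correction remains valid.

**Theorem 4.** *Suppose Assumption 1 holds, $\sigma$ is fixed, and $T(w)=o(w^{-d})$. Let $s^2:=4(\operatorname{Var}_pf+\operatorname{Var}_{p'}f)$. Then, in law,*

$$\sqrt n\,(\hat L^2-\|f\|^2)\to\mathcal N(c_d\sigma^{-d},s^2),\qquad \sqrt n\,(\tilde L^2-\|f\|^2)\to\mathcal N(0,s^2).$$

In particular, if $p=p'$, then $\sqrt n\,\hat L^2\to c_d\sigma^{-d}$ in probability, whatever the common density is.

The condition on $T$ holds when $\alpha>d/2$. Estimators designed for quadratic functionals reach the root-$n$ rate already for smoothness above $d/4$ (Bickel & Ritov, 1988; Krishnamurthy et al., 2015). Theorem 4 does not improve that threshold.

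## 4 Examples

The following examples are analytical.

**Shifted uniform densities.** Let $d=1$, and let $p$ and $p'$ be uniform on $[0,1]$ and $[a,1+a]$, with $0<a<1$. Then $f$ has four unit jumps, so $T(w)\sim4/(\pi w)$. Since $W=2\sqrt n/\sigma$, Theorem 1 gives, for fixed $\sigma$,

$$\sqrt n\,\|\hat f-f\|^2\to\frac1\pi\Big(\frac4\sigma+2\sigma\Big)\quad\text{in probability.}$$

The best width is $\sigma=\sqrt2$, which exceeds the length of either support.

**Normal densities.** Theorems 1 and 4 also hold for bounded densities with all moments finite, provided that $\sigma\ge n^{a-1/(2d)}$ for some $a>0$ (Appendix C.5). For normal densities and fixed $\sigma$, the term $T$ is negligible, so $\sqrt n\,\|\hat f-f\|^2\to c_d\sigma^{-d}$ in probability.

**The Laplace kernel.** Let $d=1$ and replace the Gaussian by $e^{-|x-z_\ell|/\sigma}$. Under Assumption 1, the ridgeless estimator is then inconsistent for every sequence of widths whenever the densities overlap (Appendix C.5). Consistency therefore depends on the kernel as well as on the $L^2$ criterion.

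## 5 Conclusions

We showed that the span of Gaussians centered at the samples acts as a low-pass filter with an explicit cut-off. As a result, LSDD needs no penalty to be consistent or rate-optimal, and its error and $L^2$-distance bias have closed forms.

These statements concern the exact solution. The matrix $H$ is extremely ill-conditioned, so a direct solve in ordinary precision should not be expected to reproduce them. Extended precision or a change of basis (Fornberg et al., 2011) would be needed, and we report no numerical experiments. Heavy-tailed densities and the exact error for $\sigma=O(n^{-1/(2d)})$ remain open.

## References

- Barthelmé, S., & Usevich, K. (2021). Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.*, 42.
- Beaglehole, D., Belkin, M., & Pandit, P. (2023). On the inconsistency of kernel ridgeless regression in fixed dimensions. arXiv:2205.13525.
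- Bickel, P. J., & Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A*, 50.
- Brudnyi, Yu. A., & Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 7.
- Daubechies, I. (1988). Time-frequency localization operators: A geometric phase space approach. *IEEE Trans. Inf. Theory*, 34.
- Davis, K. B. (1977). Mean integrated square error properties of density estimates. *Ann. Statist.*, 5.
- Driscoll, T. A., & Fornberg, B. (2002). Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.*, 43.
- Erdélyi, T. (2006). Bernstein-type inequalities for linear combinations of shifted Gaussians. *Bull. London Math. Soc.*, 38.
- Fornberg, B., Larsson, E., & Flyer, N. (2011). Stable computations with Gaussian radial basis functions. *SIAM J. Sci. Comput.*, 33.
- Haas, M., Holzmüller, D., von Luxburg, U., & Steinwart, I. (2023). Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077.
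- Indritz, J. (1961). An inequality for Hermite polynomials. *Proc. Amer. Math. Soc.*, 12.
- Krishnamurthy, A., Kandasamy, K., Póczos, B., & Wasserman, L. (2015). On estimating $L_2^2$ divergence. arXiv:1410.8372.
- Littlestone, N., & Warmuth, M. (1986). Relating data compression and learnability. Technical report.
- Medvedev, M., Vardi, G., & Srebro, N. (2024). Overfitting behaviour of Gaussian kernel ridgeless regression: Varying bandwidth or dimensionality. arXiv:2409.03891.
- Rakhlin, A., & Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.
- Schaback, R. (2005). Multivariate interpolation by polynomials and radial basis functions. *Constr. Approx.*, 21.
- Sugiyama, M., Kanamori, T., Suzuki, T., du Plessis, M. C., Liu, S., & Takeuchi, I. (2012). Density-difference estimation. arXiv:1207.0099.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

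## A Polynomials at Random Points

Let $\Omega:=[-1,1]^d$ and $\|q\|_\Omega:=\sup_\Omega|q|$. Degree means total degree. Let $y_1,\dots,y_N$ be independent points of $\Omega$ with densities at most $B2^{-d}$. Necessarily $B\ge1$.

The Remez inequality of Brudnyi and Ganzburg (1973) states that, for a polynomial $q$ and a set $E\subset\Omega$ of positive volume $|E|$,

$$\|q\|_\Omega\le(4d|\Omega|/|E|)^{\deg q}\sup_E|q| .$$

Applying it to a sublevel set shows that, for fixed $q\ne0$, any positive real $m\ge\deg q$, and $t\in(0,1)$,

$$\Pr\big[|q(y_i)|\le t^m\|q\|_\Omega\big]\le4dBt. \tag{3}$$

We also use that a polynomial $q=\sum_aq_ay^a$ of degree at most $m$ satisfies

$$\sum_a|q_a|\le2^d(m+1)^d3^m\|q\|_\Omega. \tag{4}$$

Indeed, its tensor Chebyshev coefficients are at most $2^d\|q\|_\Omega$ in absolute value, and the absolute coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$.

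**Lemma 1.** *Let $\eta\in(0,1)$. With probability at least $1-\eta$, there are polynomials $\ell_1,\dots,\ell_N$ of degree at most $D+\log_2N+1$ such that $\ell_i(y_l)=1_{\{i=l\}}$ and $\|\ell_i\|_\Omega\le(2B/\eta)^{C_dD}$, where $C_d$ depends only on $d$.*

A direct union bound in (3) would lose a factor $\log N$ in the exponent, and with it the sharp constant. We instead halve the set of exceptional points repeatedly.

*Proof.* Put $J:=\lfloor\log_2N\rfloor+1$ and

$$s:=\frac{\eta}{BN^2},\quad D_j:=2^{-j/d}D,\quad t_j:=\frac{\eta\,4^{-j}}{32dB},\quad A_0:=1,\quad A_{j+1}:=\frac{3N}{s}\,t_j^{-D_j}A_j .$$

With probability at least $1-\eta/2$, the points are $s$-separated in the maximum norm.

Call an index $i\in I$ *$j$-good in $I$* if some polynomial of degree at most $D+j$ and norm at most $A_j$ equals $1$ at $y_i$ and $0$ at all $y_l$, $l\in I\setminus\{i\}$. Let $E_j$ be the set of indices that are not $j$-good in $\{1,\dots,N\}$. Let $E_j^i$ be the set of $l\ne i$ that are not $j$-good in $\{1,\dots,N\}\setminus\{i\}$. Then $E_j^i\subset E_j$, and $E_j^i$ does not depend on $y_i$.

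The polynomials of degree at most $D_j$ form a space of dimension greater than $D_j^d/d!=N2^{-j}$. If $|E_j^i|\le N2^{-j}$, we can therefore choose, without using $y_i$, a polynomial $q_{ij}$ in this space that has norm one and vanishes at all $y_l$, $l\in E_j^i$. Otherwise put $q_{ij}:=1$.

Let $G_j:=\{i:|q_{ij}(y_i)|<t_j^{D_j}\}$. By (3) and Markov's inequality,

$$\Pr\big[|G_j|>N2^{-j-1}\big]\le4dBt_j\,2^{j+1}=\eta\,2^{-j-2}.$$

Hence, with probability at least $1-\eta$, the points are separated and $|G_j|\le N2^{-j-1}$ for all $j<J$.

On this event we prove $|E_j|\le N2^{-j}$ by induction. The case $j=0$ is trivial. Suppose the bound holds for $j$, and let $i\notin G_j$. For $l\notin E_j^i\cup\{i\}$, let $\ell_{il}$ be a polynomial showing that $l$ is $j$-good when $i$ is omitted. By separation, there is an affine function $\tau_{il}$ of norm at most $2/s$ with $\tau_{il}(y_i)=0$ and $\tau_{il}(y_l)=1$. The polynomial

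$$\frac1{q_{ij}(y_i)}\Big(q_{ij}-\sum_{l\notin E_j^i\cup\{i\}}q_{ij}(y_l)\,\ell_{il}\,\tau_{il}\Big)$$

equals $1$ at $y_i$ and $0$ at all other points. Its degree is at most $D+j+1$, and its norm is at most $t_j^{-D_j}(1+2NA_j/s)\le A_{j+1}$. Thus $E_{j+1}\subset G_j$, which completes the induction.

Since $N2^{-J}<1$, the set $E_J$ is empty. Finally,

$$\log A_J=J\log\frac{3BN^3}{\eta}+D\sum_{j<J}2^{-j/d}\log\frac{32dB\,4^j}{\eta}\le C_dD\log\frac{2B}{\eta},$$

because $\log^2(2N)=O(D)$. ∎

**Lemma 2.** *Suppose that the polynomials of degree at most $m\ge1$ form a space of dimension $r\le(1-\gamma)N$, where $\gamma>0$. With probability at least $1-2^{-N}$, all of them satisfy*

$$\|q\|_\Omega\le(4dB\,6^{1/\gamma})^m\max_i|q(y_i)|.$$

*Proof.* We use a sample-compression argument in the style of Littlestone and Warmuth (1986). Almost surely, interpolation at any $r$ of the points is uniquely solvable. So $\{q:\max_i|q(y_i)|\le1\}$ is a bounded polytope, and the norm is maximized at a vertex. Each vertex interpolates a choice of signs at $r$ points, and there are at most $3^N$ such interpolants.

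Let $t:=6^{-1/\gamma}/(4dB)$. Each interpolant is independent of the remaining $N-r\ge\gamma N$ points. If its norm is at least $t^{-m}$, then by (3) it lies in the polytope with conditional probability at most $(4dBt)^{\gamma N}=6^{-N}$. A union bound finishes the proof. ∎

## B Proof of Proposition 1

By rescaling, we may take $\sigma=1$, so that $R=\sqrt D/\rho$ and $W=\sqrt{2D}$. Below, $N$ is large, and the constants $C',c>0$ depend only on $d,\varepsilon,\eta$ and may change from line to line. Put $\gamma:=\varepsilon/8$ and

$$m_\pm:=\lfloor(1\pm\gamma)D\rfloor,\qquad k_\pm:=\lfloor(1\pm2\gamma)D\rfloor .$$

Both $k_+-m_+$ and $m_--k_-$ are at least $\gamma D/2$.

Let $y_i:=z_i/R$. We have $D+\log_2N+1\le m_+$ and $\binom{m_-+d}{d}\le(1-\gamma/2)N$. So, with probability at least $1-\eta$, Lemma 1 holds with degree $m_+$ and Lemma 2 holds with degree $m_-$, both with constants at most $(2B)^{C'D}$. We work on this event.

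Let $h_a$, $a\in\mathbb N_0^d$, be the orthonormal Hermite functions, and write $g_a:=\langle h_a,g\rangle$. They are eigenfunctions of the Fourier transform, and of $-\nabla^2+|x|^2$ with eigenvalues $2|a|+d$. They satisfy $|h_a|\le1$ (Indritz, 1961), and their generating function is

$$e^{-|x|^2/2+z\cdot x-z\cdot z/4}=\pi^{d/4}\sum_a\frac{z^a}{\sqrt{2^{|a|}a!}}\,h_a(x),\qquad z\in\mathbb C^d. \tag{5}$$

Thus $V$ is spanned by the functions

$$e_i:=\sum_au_ay_i^ah_a,\qquad u_a:=\rho^{-|a|}\sqrt{(D/2)^{|a|}/a!}\,.$$

The weights satisfy

$$u_a\ge4^{-D}\rho^{-|a|}\quad(|a|\le2D),\qquad\sum_{|a|>m}u_a\le e^{dD}\rho^{-m}. \tag{6}$$

The first bound follows from $a!\le(2D)^{|a|}$. The second follows from $\sum_j2^{-j/2}\sqrt{D^j/j!}\le\sqrt2e^{D/2}\le e^D$.

**Step 1: Elements of $V$ have negligible high-degree coefficients.** Let $g=\sum_i\theta_ie_i$ have norm one. Then $g_a=u_a\sum_i\theta_iy_i^a$ and $|g_a|\le1$. With $\ell_i=\sum_a\ell_{i,a}y^a$ from Lemma 1,

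$$\theta_i=\sum_l\theta_l\,\ell_i(y_l)=\sum_{|a|\le m_+}\ell_{i,a}\,g_a/u_a .$$

By (4) and (6), $|\theta_i|\le(2B)^{C'D}\rho^{m_+}$. Therefore

$$\sum_{|a|>k_+}|g_a|\le(2B)^{C'D}\rho^{m_+-k_+}\le e^{-D}, \tag{7}$$

provided that the constant $C$ in the hypothesis is large enough. In particular, $\|g\|_\infty\le\sum_a|g_a|\le C'\sqrt N$. It follows that $\|\Pi\nu\|\le C'\sqrt N\|\nu\|_1$ for all $\nu$.

**Step 2: Residuals have negligible low-degree coefficients.** Let $b_a:=\langle h_a,\nu-\Pi\nu\rangle$. By Step 1, $|b_a|\le C'\sqrt N\|\nu\|_1$ for all $a$. Since $\nu-\Pi\nu$ annihilates $V$, we have $\sum_ab_au_ay_i^a=0$ for every $i$.

By (6), the polynomial $\sum_{|a|\le m_-}b_au_ay^a$ therefore has absolute value at most $e^{C'D}\rho^{-m_-}\|\nu\|_1$ at every $y_i$. Lemma 2, (4) and (6) now give

$$|b_a|\le(2B)^{C'D}\rho^{k_--m_-}\|\nu\|_1\le e^{-D}\|\nu\|_1\qquad(|a|\le k_-). \tag{8}$$

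**Step 3: Proof of (a).** Let $g\in V$ have norm one, and let $g_0$ be its Hermite expansion truncated at degree $k_+$. By (7), $\|g-g_0\|_\infty\le e^{-D}$. The unitary Fourier transform $\mathcal Fg_0$ also has Hermite degree at most $k_+$.

Multiplication by $|\xi|^2$ maps functions of Hermite degree at most $k$ to functions of degree at most $k+2$. It does so with norm at most $2(k+2)+d$, because $0\le|\xi|^2\le-\nabla^2+|\xi|^2$ as quadratic forms. For $j:=\lfloor\gamma D\rfloor$, this gives

$$\big\||\xi|^{2j}\mathcal Fg_0\big\|\le(2k_++4j+d)^j\le\big((1+\varepsilon)W^2\big)^j .$$

With $w:=(1+\varepsilon)W$, the Cauchy–Schwarz inequality yields

$$\|g_0-F_wg_0\|_\infty\le\int_{|\xi|>w}|\mathcal Fg_0|\le C'w^{d/2}(1+\varepsilon)^{-j}\le e^{-cD}.$$

Hence $\langle g,\nu\rangle\le\langle g_0,F_w\nu\rangle+e^{-cD}\|\nu\|_1$. Taking the supremum over $g$ proves (a).

**Step 4: Proof of (b) and (c).** Let $w_1:=(1-4\gamma)W$ and $\chi(\xi):=\Pr[|\xi+Z|\le w_1]$, where $Z$ is standard normal in $\mathbb R^d$. Define

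$$\varphi(x):=(2\pi)^{-d}\int\chi(\xi)e^{i\xi\cdot x}d\xi=(2\pi)^{-d}\int_{|\omega|\le w_1}e^{i\omega\cdot x-|x|^2/2}\,d\omega .$$

For $t\in[-R,R]^d$, the translate $\varphi(\cdot-t)$ is a mixture, of total mass $\kappa(w_1)$, of the functions $G(x)=e^{i\omega\cdot(x-t)-|x-t|^2/2}$. Put $z:=t+i\omega$. For $C$ large enough,

$$|z|^2/2\le dD/(2\rho^2)+(1-4\gamma)^2D\le(1-\gamma)k_- .$$

By (5), $\sum_as^{|a|}|G_a|^2=\pi^{d/2}e^{(s-1)|z|^2/2}$ for $s>0$. Taking $s=1/(1-\gamma)$ and applying the Cauchy–Schwarz inequality, we get

$$\Big(\sum_{|a|>k_-}|G_a|\Big)^2\le C'k_-^d(1-\gamma)^{k_-}e^{\gamma k_-}\le e^{-cD}.$$

Also $\sum_{|a|\le k_-}|G_a|\le C'\sqrt N$. Combining these estimates with the two bounds on $b_a$ in Step 2 gives, for all $\nu$ and all $t\in[-R,R]^d$,

$$|\langle\varphi(\cdot-t),\nu-\Pi\nu\rangle|\le e^{-cD}\|\nu\|_1. \tag{9}$$

Now let $\nu$ be supported in $[-R,R]^d$. Put $g:=\varphi*\nu$ and $U^2:=\langle g,\nu\rangle=\int\chi|\mathcal F\nu|^2$, with $U\ge0$. Since $0\le\chi\le1$, we have $\|g\|\le U$. Integrating (9) against $\nu$ gives $U^2\le U\|\Pi\nu\|+e^{-cD}\|\nu\|_1^2$, so

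$$U\le\|\Pi\nu\|+e^{-cD/2}\|\nu\|_1 .$$

On $\{|\xi|\le(1-\varepsilon)W\}$ we have $1-\chi\le\Pr[|Z|>\varepsilon W/2]\le e^{-cD}$. Thus

$$\|F_{(1-\varepsilon)W}\nu\|^2\le U^2+e^{-cD}\kappa(W)\|\nu\|_1^2,$$

which proves (b).

For (c), note that $\varphi(0)=\kappa(w_1)$, $|\varphi(y)|\le e^{-|y|^2/2}\kappa(w_1)$ and $\|\varphi\|^2\le\kappa(w_1)$. For $|y|\ge2$, inequality (9) with $t=0$ gives

$$\sqrt{\kappa(w_1)}\,\|\Pi(\delta_0-\delta_y)\|\ge(1-e^{-2})\kappa(w_1)-2e^{-cD}\ge\kappa(w_1)/2 .$$

Since $w_1\ge W/2$, this proves (c). ∎

## C Proofs of the Statistical Results

### C.1 Proof of Theorem 1

Let $S(w):=\|F_w(Q_n-f)\|^2=\|n^{-1}\sum_iY_i\|^2$, where $Y_i:=F_w(\delta_{x_i}-\delta_{x'_i}-f)$ are i.i.d. with mean zero. With $\kappa=\kappa(w)$,

$$\mathbb E\|Y_i\|^2=2\kappa-\|F_wp\|^2-\|F_wp'\|^2,\qquad\|Y_i\|^2\le16\kappa,\qquad\mathbb E\langle g,Y_i\rangle^2\le2M\|g\|^2 .$$

Separating the diagonal and off-diagonal terms of $S(w)$, which are uncorrelated, gives

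$$\frac{2\kappa-2M}{n}\le\mathbb ES(w)\le\frac{2\kappa}{n},\qquad\operatorname{Var}S(w)\le\frac{256\kappa^2}{n^3}+\frac{8M\kappa}{n^2}. \tag{10}$$

Under (2), $W\to\infty$. So, for each fixed $t>0$,

$$S(tW)=t^dv_n(1+o_p(1)). \tag{11}$$

Condition (2) also gives $\rho\to\infty$ and $\kappa(W)=o(n)$. Apply Proposition 1 with $B=M(2R)^d$, any $\varepsilon'\in(0,\frac12]$ and arbitrary $\eta$. With probability tending to one, (a) and (b) hold with $\Delta$ replaced by $n^{-3}$. Using them in (1) for $\nu=Q_n-f$ and $\nu=f$, we obtain

$$\begin{aligned}\|\hat f-f\|^2&\ge S((1-\varepsilon')W)+T((1+\varepsilon')W)-O(n^{-2}),\\ \|\hat f-f\|^2&\le S((1+\varepsilon')W)+T((1-\varepsilon')W)+O(n^{-2}).\end{aligned} \tag{12}$$

Take $\varepsilon'$ small, and use (11), $nv_n\to\infty$ and the monotonicity of $T$. ∎

### C.2 Proof of Theorem 2

Part (i) follows from Theorem 1, since $v_n\to0$ and $W\to\infty$.

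For (iii), pass to a subsequence on which $W\le W_0<\infty$. There $\rho\to\infty$, so (1) and Proposition 1(a) give $\|\hat f-f\|^2\ge T(2W_0)-o_p(1)$. The Fourier transform of $f$ is analytic and not identically zero, so $T(2W_0)>0$.

For (ii), pass to a subsequence on which $\sigma^2n^{1/d}$ is bounded and $\sigma n^{1/d}$ either is bounded or tends to infinity. Put $\beta:=\int\min(p,p')$ and $q:=\min(p,p')/\beta$. Generate each observation from $q$ with probability $\beta$, and otherwise from the appropriate remainder density.

Let $I$ be the set of $i$ for which both $x_i$ and $x'_i$ come from $q$. With probability tending to one, $|I|\ge\beta^2n/2$. Condition on such an $I$, and put $g_i:=\Pi(\delta_{x_i}-\delta_{x'_i})$. We claim that, for some $c>0$ and all large $n$,

$$\Pr\big[\|g_i\|^2\ge cn\big]\ge\tfrac12\qquad(i\in I). \tag{13}$$

*The claim implies inconsistency.* By (13), with probability at least $1/3$, at least a quarter of the $i\in I$ satisfy $\|g_i\|^2\ge cn$. On this event, $n^{-2}\sum_{i\in I}\|g_i\|^2\ge c\beta^2/8$.

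Swapping $x_i$ and $x'_i$ for $i\in I$ preserves both $V$ and the law of the data. So $\hat f-f$ has the law of $u+X$, where $u$ is a function of the data and $X:=n^{-1}\sum_{i\in I}\epsilon_ig_i$, with independent random signs $\epsilon_i$.

Given the data, $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. On the event above, the Paley–Zygmund inequality therefore gives $\|X\|^2\ge c\beta^2/16$ with conditional probability at least $1/12$. Finally, $X$ is conditionally symmetric and $\max_\pm\|u\pm X\|\ge\|X\|$. Hence

$$\Pr\big[\|\hat f-f\|^2\ge c\beta^2/16\big]\ge\tfrac1{72}-o(1).$$

*Proof of the claim.* Since $\sigma\to0$, we have $|x_i-x'_i|\ge2\sigma$ with probability tending to one. If $\sigma n^{1/d}$ is bounded, testing against the Gaussian centered at $x_i$ gives

$$\|g_i\|^2\ge(1-e^{-2})^2(\pi\sigma^2)^{-d/2}\ge cn .$$

Suppose instead that $\sigma n^{1/d}\to\infty$. Put $r:=\tau\sigma^2n^{1/d}$ for a small constant $\tau$, so that $r\le R$, and put $b:=(3R)^{-d}/4$. Cover $[-R,R]^d$ by at most $(3R/r)^d$ cells of side $r$. The cells of $q$-mass less than $br^d$ have total mass at most $1/4$. So, with probability at least $3/4$, the cube $x_i+[-r,r]^d$ has $q$-mass at least $br^d$.

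We have $nr^d=\tau^d(\sigma n^{1/d})^{2d}\to\infty$. With probability tending to one, such a cube contains at least $N':=\lfloor b\beta^2nr^d/4\rfloor$ of the points indexed by $I\setminus\{i\}$. Condition on $x_i$ and on which of these points fall in the cube. The first $N'$ of them are independent, with densities at most $M/(\beta br^d)$.

Apply Proposition 1 to these points, with $x_i$ as the origin, $\varepsilon=1/2$ and $\eta=1/8$. Its parameters are

$$B'=\frac{2^dM}{\beta b},\qquad D'\asymp\tau\sigma^2n^{2/d},\qquad\rho'=\frac{\sigma\sqrt{D'}}r\asymp\tau^{-1/2},\qquad W'\asymp\sqrt\tau\,n^{1/d}.$$

The implied constants do not depend on $\tau$, so the hypothesis holds for small $\tau$. These $N'$ Gaussians span a subspace of $V$. Part (c) thus gives $\|g_i\|^2\ge\kappa(W'/2)/4\ge cn$, with overall probability at least $\frac34\cdot\frac78-o(1)>\frac12$. ∎

### C.3 Proof of Theorem 3 and Corollary 1

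The width in Theorem 3 satisfies (2) and gives $W\asymp n^{1/(2\alpha+d)}$. The probability and the remainder in (12) are uniform under Assumption 1. Take $\varepsilon'=1/2$. By (10), $\mathbb ES(3W/2)=O(W^d/n)$, and $T(W/2)=O(W^{-2\alpha})$ uniformly on $\mathcal C_\alpha$. Markov's inequality proves the theorem.

For the corollary, there are $G=O(\log n)$ candidates, and one of them, $g^*$, has a width covered by Theorem 3. Let $n_2\asymp n$ be the size of each validation sample, and put $t^2:=2MG/(\eta n_2)$. Condition on the training data. By Chebyshev's inequality, with probability at least $1-\eta$, every candidate $g$ satisfies

$$|\langle g-g^*,Q'-f\rangle|\le t\|g-g^*\| .$$

For the selected $g$, it follows that

$$\|g-f\|^2-\|g^*-f\|^2\le2\langle g-g^*,Q'-f\rangle\le2t\big(\|g-f\|+\|g^*-f\|\big).$$

Hence $\|g-f\|\le\|g^*-f\|+2t$, and $t^2=O(n^{-1}\log n)$ is negligible. ∎

### C.4 Proof of Theorem 4

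Fix $t>0$ and put $w:=tW$, so that $w^d\asymp\sqrt n$. We have

$$\|F_wQ_n\|^2=\|f\|^2-T(w)+2\langle F_wf,Q_n-f\rangle+S(w).$$

Here $T(w)=o(n^{-1/2})$, and $\langle F_wf-f,Q_n-f\rangle$ has mean zero and variance at most $2MT(w)/n$. By (11),

$$\sqrt n\big(\|F_wQ_n\|^2-\|f\|^2\big)=2\sqrt n\,\langle f,Q_n-f\rangle+t^dc_d\sigma^{-d}+o_p(1).$$

By Proposition 1, with probability tending to one, $\hat L^2=\|\Pi Q_n\|^2$ lies between the values of $\|F_wQ_n\|^2$ at $t=1\pm\varepsilon$, up to $O(n^{-2})$. Since $\varepsilon$ is arbitrary, the central limit theorem gives the first limit.

For the second, note that

$$\operatorname{tr}(H^{-1}\hat V_p)=\frac1n\sum_i\|\Pi\delta_{x_i}\|^2-\|\Pi P_n\|^2 .$$

By Proposition 1(a) and (b), the first term is $\kappa(W)(1+o_p(1))$. The second is $O_p(1)$, by (a) and $\mathbb E\|F_wP_n\|^2\le M+\kappa(w)/n$. The same holds for $p'$. The correction is therefore $v_n(1+o_p(1))$, which removes the mean of the first limit. ∎

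### C.5 Details for Section 4

*Unbounded support.* If all moments are finite, choose $R=n^{o(1)}$ such that $p+p'$ has mass $o(1/n)$ outside $[-R,R]^d$. All samples lie in this cube with probability tending to one. Conditionally on that event they are independent, with $B=n^{o(1)}$ and $\rho\ge n^{a-o(1)}$, so Proposition 1 applies.

When using part (b), replace $f$ by its restriction to the cube. This changes $f$ by $o(n^{-1/2})=o(\sqrt{v_n})$ in $L^2$, which the factors $1\pm\varepsilon$ in Theorem 1 absorb. No other step in C.1 or C.4 uses bounded support.

*Laplace kernel.* It suffices to verify (13). Order the $2|I|$ exchangeable points indexed by $I$. Suppose that $x_i$ is not one of the two extreme points, and let $z_-<x_i<z_+$ be its neighbors.

Let $g$ be the continuous function that vanishes outside $(z_-,z_+)$, equals $1$ at $x_i$, and solves $\sigma^2g''=g$ on the two intervals in between. It is a linear combination of the three Laplace kernels at these points. Moreover $0\le g\le1$ and $g(x'_i)=0$. Testing against $g$ gives $\|g_i\|^2\ge1/(z_+-z_-)$.

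The lengths $z_+-z_-$ sum to at most $4R$, so at most $|I|/4$ of them exceed $16R/|I|$. Exchangeability now gives (13). ∎
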